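# A SHARP THRESHOLD FOR THE WORST-CASE ITERATION COUNT OF VARIATIONAL BAYESIAN RECONSTRUCTION WITH A STUDENT-t PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of iterations of the exponentiated gradient algorithm of Fraysse and Rodet can grow with the number $N$ of unknowns. The model is a linear inverse problem with white noise, columns of equal norm and an i.i.d. Student-t prior. The hyperparameters are fixed, with a signal-to-noise ratio per column of at least $1/8$. We fix the accuracy, and we assume that the operator norm and the data energy per unknown are bounded. If the smallest eigenvalue of the normalized Gram matrix exceeds an explicit number $\tau$, the algorithm with a line search on $[0,1]$ approximates the best separable law in $O(\ln N)$ iterations, without log-concavity. For eigenvalues arbitrarily close to $\tau$ from below, we construct problems with a unique fixed point on which it needs $\Theta(N)$ iterations. The lower bound holds for every first-order method that applies the same rule to all pixels, whatever its step sizes and memory. On the same problems the Gibbs sampler mixes in $O(\ln N)$ iterations.

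**keywords:** linear inverse problems, variational Bayesian methodology, exponentiated gradient, lower bounds, Gibbs sampler

## 1. Introduction.

In large inverse problems the posterior distribution is often replaced by its best separable approximation. Fraysse and Rodet [9] compute this approximation by an exponentiated gradient method which updates all the factors at once. For a linear model with a Student-t prior, an iteration costs only a few applications of the forward operator and its adjoint. In their tomographic experiment the method is hundreds of times faster than Gibbs sampling, and it was later accelerated by a memory term [18]. Its value in large dimension therefore depends on how the number of iterations grows with $N$. Theorem 2.1 of [9] gives no rate. It also assumes a concave functional, whereas the free energy is in general not jointly concave in the factors.

Known guarantees mostly rest on log-concavity or on weak interactions. Seeger and Nickisch [17] showed that a related relaxation, with a full covariance matrix, is convex for all operators exactly when the prior is log-concave. Rates for coordinate ascent on log-concave targets are proved in [1, 13]. Parallel updates are studied in [10, 5] under small interaction conditions, and their stability in regression is examined in [16]. On the negative side, the global mean field optimum of an Ising model is NP-hard to approximate [10]. Such a result does not bound the time needed to reach some fixed point, which is all that a stopping rule tests.

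Our first contribution is a global linear rate for the Student-t model. It holds when the smallest eigenvalue of the Gram matrix exceeds a threshold $\tau$, which tends to $1/2$ as the prior becomes sparse.

Our second and main contribution is that $\tau$ cannot be lowered. Just below it, $N/24$ iterations may be insufficient to solve the mean field equations to a fixed accuracy, although their only solution is the global optimum. Neither step sizes nor memory remove this obstruction, and the algorithm of [9] matches the bound up to a constant. For steps in $[0,1]$ the bound survives small perturbations of the data. We also prove that the Gibbs sampler used for comparison in [9] mixes in logarithmic time on these problems. That sampling can outperform nonconvex optimization was shown in other settings in [15].

The slow problems are chains along which a front has to travel. This mechanism appears in spatially coupled codes [12] and in the lower bounds of Carmon, Duchi, Hinder and Sidford [6], whose scalar potential has the shape that we reproduce in Lemma 3.1. In [6] the nonlinearity is designed freely. Here it is imposed by the prior, the starting point is prescribed, and the Gram matrix must have unit diagonal and a spectrum that goes only slightly below $\tau$.

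Section 2 states the results and proves the upper bounds. Section 3 constructs the slow problems, Section 4 treats the Gibbs sampler, and Section 5 concludes. Two technical proofs are given in the Appendix.

## 2. Number of iterations in a linear inverse problem.

### 2.1. Preliminaries.

We use the model of [9, Section 4]. The data $y$ equal $Hx$ plus white Gaussian noise of variance $\sigma_b^2$. The coordinates of $x\in\mathbb R^N$ are independent Student-t variables with $\nu>0$ degrees of freedom and scale $\sigma_s$.

HYPOTHESIS 1. *The hyperparameters are fixed, all columns of $H$ have the same norm $h>0$, and all factors of $x$ are initialized at the same centered Gaussian law.*

After rescaling $x$ and $y$ we may take $\sigma_b=h=1$. The squared scale of the prior becomes $S=h^2\sigma_s^2/\sigma_b^2$, and we write $p_0$ for the initial precision. Set

$$C=H^TH,\qquad b=H^Ty,\qquad a=\nu+1,\qquad \beta=\nu S,\qquad \omega=a/\beta .$$

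The matrix $C$ has unit diagonal. Its extreme eigenvalues are denoted by $\lambda_{\min}\le1\le\Lambda$, and $|\cdot|$ is the Euclidean norm. If $z_i$ is the hidden precision of $x_i$, the posterior is

$$p(x,z\mid y)\propto e^{-\frac12x^TCx+b^Tx}\prod_i z_i^{a/2-1}e^{-z_i(\beta+x_i^2)/2}. \tag{2.1}$$

The variational problem is to maximize $\mathcal F=\ln p(y)-\mathrm{KL}(q\tilde q\,\|\,p(\cdot\mid y))$ over separable densities $q(x)\tilde q(z)=\prod_iq_i(x_i)\tilde q_i(z_i)$.

Fix the mean $m_i$ and the variance $s_i$ of each $q_i$. By Gibbs' variational principle, the best $q_i$ is Gaussian, and the best $\tilde q_i$ is the Gamma law of shape $a/2$ and rate $(\beta+m_i^2+s_i)/2$. For these laws $\mathcal F$ equals a constant minus

$$E(m,s)=\tfrac12m^TCm-b^Tm+\sum_ie(m_i,s_i),\qquad e(m,s)=\tfrac12\big[s-\ln s+a\ln(\beta+m^2+s)\big].$$

When $\lambda_{\min}>0$ the posterior of $x$ has Gaussian tails, so every $q$ with finite $\mathcal F$ has second moments. Minimizers of $E$ then give the global maximizers of $\mathcal F$ among all separable densities.

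Define

$$w(m,s)=\frac a{\beta+m^2+s},\qquad u(m,s)=s\big(1+w(m,s)\big)-1=2s\,\partial_se(m,s).$$

Write $w_i=w(m_i,s_i)$, $u_i=u(m_i,s_i)$ and $g=\nabla_mE=(C+\operatorname{Diag}w)m-b$. The *mean field equations* are $g=u=0$. We call $(m,s)$ an *$\varepsilon$-solution* if $|g_i|\le\varepsilon$ and $|u_i|\le\varepsilon$ for every $i$.

### 2.2. Statement of the main results.

In the natural parameters $p_i=1/s_i$ and $\eta_i=m_i/s_i$, the updates (4.7)–(4.14) of [9] take the following form.

**Algorithm 1** Supervised sparse reconstruction [9]

1. Start from $\eta_i=0$ and $p_i=p_0$ for all $i$.
2. Set each $\tilde q_i$ to its optimal Gamma law, whose mean is $w_i$.
3. Let $\eta^\alpha=(1-\alpha)\eta+\alpha\,(b-(C-I)m)$ and $p_i^\alpha=(1-\alpha)p_i+\alpha(1+w_i)$.
4. Choose a step $\alpha=\alpha_k$, replace $(\eta,p)$ by $(\eta^\alpha,p^\alpha)$, and return to 2.

Let $p_-=\min(1,p_0)$ and $p_+=\max(1+\omega,p_0)$. Steps in $[0,1]$ keep all the $p_i$ in $[p_-,p_+]$. A step is *admissible* if it lies in $[0,1]$ and, with $\tilde q$ fixed, gives a value of $\mathcal F$ at least as large as the step $\bar\alpha=p_-/(\Lambda+\omega)$. The optimal step on $[0,1]$ is admissible. So is the Taylor step of [9], provided that it is replaced by $\bar\alpha$ whenever it fails this test.

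The threshold is

$$\tau=\max_{w>0}K(w),\qquad K(w)=\frac{w\,\big[1+\nu(1+w)^2(1-2Sw)\big]}{1+2w+\nu(1+w)^2}. \tag{2.2}$$

REMARK 1. *The number $K(w)$ is an average, with positive weights, of $w/(1+2w)<1/2$ and $w(1-2Sw)\le1/(8S)$. Hence $0<\tau<1$ when $S\ge1/8$. For fixed $S$, $\tau\to1/2$ as $\nu\to0$. In contrast, the posterior of $x$ is log-concave only if $\lambda_{\min}\ge a/(8\beta)$. For $\nu=0.1$ and $S=1$ this never happens, while $\tau\approx0.23$.*

THEOREM 2.1. *Assume Hypothesis 1 and run Algorithm 1 with admissible steps. Let $\Delta_k=E(m^k,s^k)-\inf E$. There is $c>0$, depending only on $\nu,S,p_0$, such that $\Delta_0\le(|y|^2+N)/c$ and the following hold.*

(i) *For every $\varepsilon>0$, some $k\le\Lambda\Delta_0/(c\varepsilon^2)$ satisfies $|g^k|^2+|u^k|^2\le\varepsilon^2$.*

(ii) *If $\lambda_{\min}>\tau$, the mean field equations have a unique solution $(m^*,s^*)$, which is the global optimum, and*

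$$\Delta_k\le\Big(1-c\,\frac{\lambda_{\min}-\tau}{\Lambda}\Big)^k\Delta_0,\qquad |g^k|^2+|u^k|^2\le\frac{\Lambda\Delta_k}c,\qquad |m^k-m^*|^2\le\frac{2\Delta_k}{\lambda_{\min}-\tau}.$$

The lower bound concerns a much larger class of algorithms. We call a method *homogeneous* if its iterates satisfy

$$m_i^k=\varphi_k\big(b_i,(Cm^0)_i,\dots,(Cm^{k-1})_i\big),\qquad k\ge0, \tag{2.3}$$

where the functions $\varphi_k$ may depend on $H$ and $y$ in any way, but not on $i$. This definition is modelled on the general first-order methods of [7].

Every scalar shared by all pixels can be absorbed in $\varphi_k$. The class therefore contains Algorithm 1 with arbitrary steps, and its variants with memory [18], momentum or conjugate directions. It also allows initialization by the back-projection $H^Ty$ and continuation in the hyperparameters.

THEOREM 2.2. *Let $\nu>0$, $S\ge1/8$, $p_0>0$ and $0<\lambda<\tau$. There are $\varepsilon,\delta,c,B>0$, depending only on these numbers, with the following property. For every multiple $N\ge12$ of $6$, there is a matrix $H$ with unit columns, at most six nonzero entries per row and per column, and $\lambda I\preceq C\preceq2I$. There are also data $y=Hx$ with $\|x\|_\infty\le B$ such that:*

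(i) *The mean field equations have a unique solution $(m^*,s^*)$, which is the global optimum.*

(ii) *For every homogeneous method and every $k\le N/24$, no choice of $s$ makes $(m^k,s)$ an $\varepsilon$-solution, and $|m^k-m^*|^2\ge cN$.*

(iii) *If $y$ is replaced by any $y'$ with $\|H^T(y'-y)\|_\infty\le\delta$, then* (i) *still holds, and* (ii) *still holds for Algorithm 1 with arbitrary steps in $[0,1]$.*

Here $|y|^2\le2B^2N$. By Theorem 2.1(i), Algorithm 1 with admissible steps therefore takes $\Theta(N)$ iterations to reach an $\varepsilon$-solution of these problems.

The Gibbs sampler of [9, Section 5.1.1] draws $z$ given $x$, and then $x$ given $z$, from (2.1). Let $\pi$ be the posterior law of $x$ and let $\mu_k$ be the law of the $k$-th draw.

THEOREM 2.3. *For the matrices constructed in Theorem 2.2 there is $\rho\in(0,1)$, depending only on $\nu,S,\lambda$, such that for all data, the Gibbs sampler started from $\mu_0=\mathcal N(C^{-1}b,C^{-1})$ satisfies*

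$$\mathrm{KL}(\mu_k\|\pi)\le\frac{a^2N}{8\beta\lambda}\,(1-\rho)^k .$$

### 2.3. Proof of Theorem 2.1.

We first eliminate the variances. The reduction of a variational problem to penalized least squares is classical, see [17, 11]. What we need is the exact curvature of the penalty.

LEMMA 2.4. *The function $e(m,\cdot)$ has a unique minimizer $s(m)$, which is the only zero of $u(m,\cdot)$. Put $w(m)=w(m,s(m))$ and $R(m)=e(m,s(m))$.*

(a) *The function $R$ is smooth and even, $R'(m)=m\,w(m)$, and $w'<0$ on $(0,\infty)$. For all $s>0$,*

$$|s-s(m)|\le|u(m,s)|,\qquad |m\,w(m,s)-R'(m)|\le a\beta^{-3/2}|u(m,s)|. \tag{2.4}$$

(b) *The function $-R''$ tends to $0$ at infinity. Its maximum is $\tau$. This maximum is attained at exactly two points $\pm m_c\ne0$, and the second derivative of $-R''$ is negative there.*

*Proof.* We have $u(m,s)=s+as/(\beta+m^2+s)-1$. Thus $u(m,0)=-1$ and $\partial_su\ge1$. This gives the existence, uniqueness and smoothness of $s(m)$, the formula for $R'$, and the first bound in (2.4). The second bound follows from $|m\,\partial_sw|\le a|m|/(\beta+m^2)^2\le a\beta^{-3/2}$.

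Since $s(m)=1/(1+w(m))$, the number $w=w(m)$ satisfies

$$m^2=X(w):=\frac aw-\frac1{1+w}-\beta .$$

As $a>1$, we have $X'<0$. Hence $w$ is a decreasing diffeomorphism from $(0,\infty)$ onto $(0,w(0))$, and

$$-R''(m)=-w-\frac{2X(w)}{X'(w)}=K(w).$$

The last equality is an identity between rational functions. It shows that $K(w)<0$ for $w\ge w(0)$, where $X\le0$. Also $K(0)=0$ and $K>0$ just to the right of $0$. So $\max(-R'')=\tau>0$, and $R''\to0$ at infinity.

The numerator of $K-\tau$ is

$$-2\nu Sw^4+\nu(1-4S)w^3+\nu(2-2S-\tau)w^2+a(1-2\tau)w-a\tau .$$

Its coefficients have an even number of sign changes. Four changes would require $S<1/4$, $\tau>2-2S$ and $\tau<1/2$, which is impossible. By Descartes' rule there are at most two positive roots, counted with multiplicity. Every maximizer of $K$ is a root of multiplicity at least two. The maximizer is therefore unique and nondegenerate, which proves (b). □

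LEMMA 2.5. *An admissible step decreases $E$ by at least $c_1(|g|^2+|u|^2)/\Lambda$, where $c_1>0$ depends only on $\nu,S,p_0$.*

*Proof.* With $\tilde q$ fixed, $-\mathcal F$ equals a constant plus

$$Q(m',s')=\tfrac12m'^T(C+\operatorname{Diag}w)m'-b^Tm'+\tfrac12\sum_i\big[(1+w_i)s_i'-\ln s_i'\big].$$

Optimizing $\tilde q$ afterwards can only increase $\mathcal F$. So $E$ decreases at least as much as $Q$ does for the step $\bar\alpha$.

The update reads $m_i^\alpha=m_i-\alpha g_i/p_i^\alpha$ and $s_i^\alpha=s_i/(1+\alpha u_i)$. Since $C+\operatorname{Diag}w\preceq(\Lambda+\omega)I$, the terms in $m'$ decrease by at least

$$\sum_i\frac{\bar\alpha g_i^2}{p_i^{\bar\alpha}}\Big(1-\frac{\bar\alpha(\Lambda+\omega)}{2p_i^{\bar\alpha}}\Big)\ge\frac{\bar\alpha|g|^2}{2p_+}.$$

The $i$-th variance term has derivative $-(1-\alpha)u_i^2/\big(2(1+\alpha u_i)^2\big)$ with respect to $\alpha$. Here $0<1+\alpha u_i=p_i^\alpha/p_i\le p_+/p_-$, so this term decreases by at least $\bar\alpha u_i^2p_-^2/(4p_+^2)$. Finally, $\bar\alpha\ge p_-/((1+\omega)\Lambda)$. □

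We now prove the theorem. The bound on $\Delta_0$ follows from $\frac12m^TCm-b^Tm\ge-|y|^2/2$ and $e\ge(1+a\ln\beta)/2$. Lemma 2.5 gives the bound on the residual in (ii), and summing it over the iterations gives (i).

Suppose that $\lambda_{\min}>\tau$. By Lemma 2.4, the function

$$\Phi(m)=\min_sE(m,s)=\tfrac12m^TCm-b^Tm+\sum_iR(m_i)$$

is $(\lambda_{\min}-\tau)$-strongly convex. Solutions of the mean field equations correspond to its critical points. This proves uniqueness, optimality and the bound on $|m^k-m^*|$.

At an iterate, both $s_i$ and $s(m_i)$ are at least $1/p_+$. Hence (2.4) gives

$$e(m_i,s_i)-R(m_i)=\int_{s(m_i)}^{s_i}\frac{u(m_i,t)}{2t}\,dt\le\frac{p_+}2u_i^2,$$

and

$$\Phi(m)-\min\Phi\le\frac{|\nabla\Phi(m)|^2}{2(\lambda_{\min}-\tau)}\le\frac{|g|^2+a^2\beta^{-3}|u|^2}{\lambda_{\min}-\tau}.$$

Since $\lambda_{\min}-\tau\le1$, we obtain

$$(\lambda_{\min}-\tau)\Delta_k\le(1+p_++a^2\beta^{-3})\big(|g^k|^2+|u^k|^2\big).$$

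Lemma 2.5 now yields the linear rate. □

## 3. Slow problems below the threshold.

In this section $S\ge1/8$, so that $\tau<1$. The map $m\mapsto m+R'(m)$ then has a smooth increasing inverse $f$, which is the shrinkage function of the model. In terms of the means, the mean field equations are

$$m_i=f\big(b_i-((C-I)m)_i\big). \tag{3.1}$$

By Lemma 2.4, the derivative $f'=1/(1+R''\circ f)$ is even, is bounded away from $0$, and tends to $1$ at infinity. Its maximum $1/(1-\tau)$ is attained only at two points $\pm\theta_c$, where $\theta_c>0$ and $f'''(\theta_c)<0$.

### 3.1. A cell of three pixels.

Let $v=(2,-1,-1)/\sqrt6$. The condition $\sum v_i=0$ will prevent a homogeneous method from creating the pattern $v$ in a flat region. The condition $\sum v_i^3>0$ will make one sign of this pattern preferable. Define

$$G(t)=\sum_{i=1}^3v_i\,f(\theta+rv_it).$$

LEMMA 3.1. *There are $r\in(1-\tau,1-\lambda)$, $\theta>0$ and $0<t_2<t_*$ such that:*

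(a) *$rf'(\theta)=1$, $f''(\theta)>0$ and $\sup_{t\ge t_2}G'(t)<1$.*

(b) *$G$ is an increasing bijection of $\mathbb R$ with a Lipschitz inverse. The function $A(t)=t-G^{-1}(t)$ vanishes at $0$ and $t_*$, is positive elsewhere on $(-\infty,t_*)$, and tends to $+\infty$ at $-\infty$.*

*Proof.* For $r$ slightly larger than $1-\tau$, let $\theta$ be the solution of $rf'(\theta)=1$ just to the left of $\theta_c$. Then $f''(\theta)>0$, and

$$G(0)=0,\qquad G'(0)=1,\qquad G''(0)=r^2f''(\theta)\sum_iv_i^3>0.$$

As $r\downarrow1-\tau$, we have $\theta\to\theta_c$. Since $f'$ has a limit at infinity, $G'$ converges uniformly on $\mathbb R$ to

$$(1-\tau)\sum_iv_i^2f'\big(\theta_c+(1-\tau)v_it\big).$$

This function tends to $1-\tau$ at infinity. It is smaller than $1$ for $t\ne0$, because $\theta_c+2\sigma$ and $\theta_c-\sigma$ both belong to $\{\pm\theta_c\}$ only if $\sigma=0$.

Moreover, there is a fixed interval $[-t_0,t_0]$ on which $G'''(t)=r^3\sum_iv_i^4f'''(\theta+rv_it)$ is negative for all $r$ near $1-\tau$. For $r$ close enough to $1-\tau$, the function $G'$ is thus strictly concave on this interval, and its supremum outside the interval is less than $1$. Consequently there is $t_1>0$ such that $G'>1$ on $(0,t_1)$ and $G'<1$ outside $[0,t_1]$.

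It follows that $G(t)-t$ has exactly one zero $t_*$ other than $0$, that $t_*>t_1$, and that $G(t)>t$ at the other points of $(-\infty,t_*)$. Choose $t_2\in(t_1,t_*)$. The remaining claims hold because $\inf G'>0$, because $G'\to r<1$ at infinity, and because $A(t)$ has the sign of $G(t)-t$. □

### 3.2. A chain of cells.

Let $n=N/3$, which is even. Index the pixels by $(j,i)$, with $j\in\mathbb Z/n\mathbb Z$ and $i\in\{1,2,3\}$. Set

$$\gamma=\frac\lambda2\min\Big(1,\frac{4\lambda\beta}a\Big)^{3a},\qquad \kappa=\frac\gamma2 . \tag{3.2}$$

In this section we only use $0<\kappa\le1/2$. The value (3.2) is chosen for Theorem 2.3.

Put $c_j=1-\kappa$ for even $j$ and $c_j=\kappa$ for odd $j$. Let $P$ be the symmetric stochastic matrix whose nonzero entries are $P_{j,j+1}=P_{j+1,j}=c_j$. Define

$$C=I-r\,P\otimes vv^T .$$

This matrix has unit diagonal, and its spectrum lies in $[1-r,1+r]\subset[\lambda,2]$. If $t_j=\sum_iv_im_{j,i}$ is the amplitude of the pattern in cell $j$, then

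$$(Cm)_{j,i}=m_{j,i}-rv_i(Pt)_j. \tag{3.3}$$

To define $H$, let $v^{(j)}\in\mathbb R^N$ be the copy of $v$ in cell $j$. For each $j$, take the three rows of $(I_3-rvv^T)^{1/2}$ placed in cell $j$, and the row $\sqrt{rc_j}\,(v^{(j)}-v^{(j+1)})^T$. Since $c_{j-1}+c_j=1$, we have $H^TH=C$. This $H$ is a periodic convolution with six input channels, and it has the sparsity stated in Theorem 2.2.

The reference data are flat except in cell $0$:

$$b^\circ=\theta\mathbf 1+2rt_*v^{(0)} .$$

The next lemma shows that this single cell forces the pattern to appear everywhere.

LEMMA 3.2. *There is $\varepsilon_0>0$, independent of $n$, such that every $t\in\mathbb R^n$ satisfying*

$$(Pt)_j-t_j\le-A(t_j)-2t_*\mathbf 1_{j=0}+\varepsilon_0\quad\text{for all }j \tag{3.4}$$

*has all its coordinates larger than the constant $t_2$ of Lemma 3.1.*

*Proof.* From now on we denote that constant by $\bar t$, so that subscripts always refer to cells. Let $d=\min_{[\bar t/2,\bar t]}A>0$. Choose $\ell>0$ with $3\ell<\kappa\bar t/2$ and $4\ell<d$. Then choose

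$$0<\varepsilon_0<\min\big(\ell,\ \inf\{A(t):t\le\bar t,\ |t|\ge\ell\}\big).$$

Suppose that $\min t\le\bar t$, and let $j_0$ be a minimizer. The left side of (3.4) is nonnegative at $j_0$, so $A(t_{j_0})\le\varepsilon_0$ and hence $|t_{j_0}|<\ell$. In particular, all coordinates exceed $-\ell$. At $j=0$, inequality (3.4) gives

$$G^{-1}(t_0)\ge(Pt)_0+2t_*-\varepsilon_0\ge2t_*-2\ell\ge t_* .$$

Thus the coordinate in cell $0$ is at least $t_*>\bar t$.

Extend $t$ periodically to $\mathbb Z$. Let $j_2$ be the first index after $j_0$ with $t_{j_2}>\bar t$. Let $j_1$ be the last index in $[j_0,j_2)$ with $t_{j_1}\le\ell$. The flux $J_j=c_j(t_{j+1}-t_j)$ satisfies

$$J_j-J_{j-1}=(Pt)_j-t_j\le\varepsilon_0-A(t_j).$$

We have $J_{j_1-1}\le2\ell$ and $A(t_{j_1})\ge0$, so $J_{j_1}\le3\ell$. For $j_1<j<j_2$ we have $\ell<t_j\le\bar t$, and therefore $J_j\le J_{j-1}$. Hence $J_j\le3\ell$ for $j_1\le j<j_2$.

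Take $j=j_2-1$. Then $t_{j+1}-t_j\le3\ell/\kappa<\bar t/2$. Thus $t_j\in(\bar t/2,\bar t]$, and in particular $j>j_1$. It follows that $J_j\le3\ell+\varepsilon_0-d<0$. This contradicts $t_{j+1}>\bar t\ge t_j$. □

### 3.3. Proof of Theorem 2.2.

*Approximate solutions.* Suppose that $\|b-b^\circ\|_\infty\le\delta_0$ and that $(m,s)$ is an $\varepsilon$-solution for $b$. By (2.4) and (3.3),

$$\big|m_{j,i}+R'(m_{j,i})-b^\circ_{j,i}-rv_i(Pt)_j\big|\le\varepsilon_1:=\delta_0+(1+a\beta^{-3/2})\varepsilon .$$

Apply $f$, multiply by $v_i$ and sum over $i$. This gives

$$\big|t_j-G\big((Pt)_j+2t_*\mathbf 1_{j=0}\big)\big|\le\frac{\sqrt3\,\varepsilon_1}{1-\tau}.$$

Since $G^{-1}$ is Lipschitz, (3.4) holds when $\varepsilon$ and $\delta_0$ are small enough, independently of $n$. By Lemma 3.2,

$$\text{every }\varepsilon\text{-solution has }t_j>\bar t\text{ in every cell.} \tag{3.5}$$

*Uniqueness.* By (3.1), an exact solution satisfies $t_j=G_j((Pt)_j)$, where $G_j(t)=\sum_iv_if(b_{j,i}+rv_it)$. The function $f'$ is uniformly continuous. After decreasing $\delta_0$, Lemma 3.1(a) therefore gives $\max_j\sup_{t\ge\bar t}G_j'(t)<1$.

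By (3.5) all the arguments $(Pt)_j$ exceed $\bar t$, and $P$ does not increase the sup norm. Two solutions thus have the same $t$. They then have the same $m$, by (3.1), and the same $s$. A minimizer of $E$ exists and is a solution. This proves (i) for all $b$ within $\delta_0$ of $b^\circ$.

*Choice of the data.* Since $f''(\theta)>0$, there is $\theta_1>0$ with $\theta-\delta_0/2<\theta_1<\theta$ and $rf'(\theta_1)<1$. Set

$$b^1=\theta_1\mathbf 1+2rt_*v^{(0)},\qquad x=C^{-1}b^1,\qquad y=Hx .$$

Then $H^Ty=b^1$. We have $C\mathbf 1=\mathbf 1$, and the Neumann series of $(I-rP)^{-1}$ gives $\|x\|_\infty\le\theta_1+2rt_*/(1-r)=:B$.

*Homogeneous methods.* Let $Z_k$ be the set of cells at distance more than $k$ from cell $0$ on the cycle. We claim that $m^k$ takes a single value on all the pixels of $Z_k$.

This holds for $k=0$, because $b^1$ is constant outside cell $0$. Suppose that it holds for all $l<k$. Since $\sum v_i=0$, the amplitudes of $m^l$ vanish on $Z_l$. By (3.3), $Cm^l=m^l$ on $Z_{l+1}$, which contains $Z_k$. All the arguments of $\varphi_k$ in (2.3) are therefore constant on $Z_k$, and the claim follows.

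For $k\le N/24=n/8$, the set $Z_k$ has $n-2k-1\ge n/2$ cells, and $t_j^k=0$ in each of them. By (3.5), $(m^k,s)$ is not an $\varepsilon$-solution. Applying (3.5) to $m^*$ also gives $|m^k-m^*|^2\ge\bar t^{\,2}n/2$. This proves (ii).

*Perturbed data.* The exact symmetry is now lost. However, the condition $rf'(\theta_1)<1$ makes the flat state stable, as the next lemma states. Its proof is in Appendix 6.1.

LEMMA 3.3. *There is $\delta\in(0,\delta_0/2)$, independent of $n$, with the following property. If $\|b-b^1\|_\infty\le\delta$ and all steps lie in $[0,1]$, then the iterates of Algorithm 1 satisfy $|t_j^k|\le\bar t/2$ for all $k\ge0$ and $j\in Z_k$.*

Together with (3.5), this proves (iii) with $c=\bar t^{\,2}/24$. □

## 4. Comparison with the Gibbs sampler.

We prove Theorem 2.3 by entropy contraction. For the use of this approach with data augmentation in a log-concave model, see [2]. We reveal the hidden precisions gradually, in the spirit of the localization schemes of Chen and Eldan [8], using the infinite divisibility of the Gamma law.

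Let $U(x)=\frac a2\sum_i\ln(\beta+x_i^2)$. Let $\mathcal P$ be the family of laws with density proportional to

$$\exp\big(-\tfrac12x^T(C+D)x+h^Tx-\vartheta U(x)\big),$$

where $D\succeq0$ is diagonal, $h\in\mathbb R^N$ and $\vartheta\in[0,1]$. This family contains $\pi$. We write $W_2$ for the quadratic Wasserstein distance.

LEMMA 4.1. *There is $T<\infty$, depending only on $\nu,S,\lambda$, such that $W_2^2(\mu,\pi')\le T\,\mathrm{KL}(\mu\|\pi')$ for every $\pi'\in\mathcal P$ and every law $\mu$.*

The proof is in Appendix 6.2.

*Proof of Theorem 2.3.* Fix a large integer $L$. Let $\mathsf K_x$ be the product of the Gamma laws of shape $a/(2L)$ and rates $(\beta+x_i^2)/2$. Given $x$, we can draw $z$ as $z^1+\dots+z^L$, where the $z^l$ are independent with law $\mathsf K_x$.

Put $\ell_i=(\beta+x_i^2)^{1/2}$, define $\ell_i'$ likewise from $x'$, and let $\sigma_i=\ell_i'/\ell_i$. The inequality $\ln\sigma\ge1-1/\sigma$ gives

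$$\mathrm{KL}(\mathsf K_x\|\mathsf K_{x'})=\frac a{2L}\sum_i(\sigma_i^2-1-2\ln\sigma_i)\le\frac a{2L}\sum_i(\ell_i'-\ell_i)^2\Big(\frac1{\ell_i^2}+\frac2{\ell_i\ell_i'}\Big)\le\frac{3a}{2\beta L}|x-x'|^2 .$$

Integrate this bound against an optimal coupling and use the joint convexity of relative entropy. With $\Gamma=3aT/(2\beta)$, Lemma 4.1 yields

$$\mathrm{KL}(\mu\mathsf K\|\pi'\mathsf K)\le\frac\Gamma L\,\mathrm{KL}(\mu\|\pi')\qquad(\pi'\in\mathcal P). \tag{4.1}$$

Let $\mu$ satisfy $\mathrm{KL}(\mu\|\pi)<\infty$. Denote by $\mu^{(l)}$ and $\pi^{(l)}$ the conditional laws of $x$ given $z^1,\dots,z^l$ when $x\sim\mu$ and $x\sim\pi$ respectively. Then $\pi^{(l)}\in\mathcal P$, with $D=\operatorname{Diag}(z^1+\dots+z^l)$ and $\vartheta=1-l/L$.

Let $d_l$ be the expectation of $\mathrm{KL}(\mu^{(l)}\|\pi^{(l)})$ when $x\sim\mu$. The chain rule and (4.1) give

$$d_l-d_{l+1}=\mathbb E\,\mathrm{KL}(\mu^{(l)}\mathsf K\|\pi^{(l)}\mathsf K)\le\frac\Gamma L\,d_l .$$

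The relative entropy between the two laws of $(z^1,\dots,z^L)$ equals $d_0-d_L$. For $L>\Gamma$ it is at most $\big(1-(1-\Gamma/L)^L\big)d_0$. Summing the $z^l$ and drawing the new $x$ cannot increase it. Letting $L\to\infty$, we obtain

$$\mathrm{KL}(\mu_{k+1}\|\pi)\le(1-e^{-\Gamma})\,\mathrm{KL}(\mu_k\|\pi).$$

Finally, $\pi\propto e^{-U}\mu_0$ and $|\nabla U|^2\le Na^2/(4\beta)$. Since $C\succeq\lambda I$, Gaussian concentration gives

$$\mathrm{KL}(\mu_0\|\pi)=\ln\mathbb E_{\mu_0}e^{-(U-\mathbb E_{\mu_0}U)}\le\frac{Na^2}{8\beta\lambda}.\qquad\square$$

REMARK 2. *The matrices $C+\operatorname{Diag}z$ have bounded bandwidth after the cycle is reordered, so a Gibbs iteration costs $O(N)$ operations and scalar random draws. By Pinsker's inequality, a draw within a fixed total variation distance of the exact posterior costs $O(N\ln N)$. An $\varepsilon$-solution computed by Algorithm 1 with the step $\bar\alpha$ costs $\Theta(N^2)$.*

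## 5. Conclusion.

Under Hypothesis 1 and for $S\ge1/8$, the number $\tau$ separates two worst-case regimes. With bounded $\Lambda$, $|y|^2=O(N)$ and a fixed small accuracy, Algorithm 1 with admissible steps needs $O(\ln N)$ iterations when $\lambda_{\min}$ stays above $\tau$. It can need $\Theta(N)$ iterations as soon as $\lambda_{\min}$ is allowed below $\tau$. In the second regime no homogeneous method improves on it by more than a constant factor, even when the fixed point is unique and the exact posterior is easy to sample.

The constants have not been optimized, and the comparison with sampling is asymptotic in $N$. The experiments of [9] have $\lambda_{\min}=0$, but Theorem 2.2 makes no claim about those particular operators. We have not treated the critical case $\lambda_{\min}=\tau$, the estimation of the hyperparameters, or methods that break the symmetry between pixels, such as sequential sweeps and random restarts.

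## 6. Appendix.

### 6.1. Proof of Lemma 3.3.

For $\xi=(\eta,p)$ set $M(\xi)=\eta/p$ and $\Pi(\xi)=1+w(\eta/p,1/p)$. By (3.3), the algorithm reads

$$\xi_{j,i}^{k+1}=(1-\alpha_k)\xi_{j,i}^k+\alpha_k\big(b_{j,i}+rv_i(Pt^k)_j,\ \Pi(\xi_{j,i}^k)\big),\qquad t_j^k=\sum_iv_iM(\xi_{j,i}^k).$$

We compare it with the sequence in $\mathbb R^2$ defined, with the same steps, by

$$\bar\xi^0=(0,p_0),\qquad \bar\xi^{k+1}=(1-\alpha_k)\bar\xi^k+\alpha_k\big(\theta_1,\Pi(\bar\xi^k)\big).$$

This sequence stays in the box $\mathcal B=[0,\theta_1]\times[p_-,p_+]$. Distances in $\mathbb R^2$ are measured in the sup norm.

*Local contraction.* For $\eta>0$, Lemma 2.4 shows that the only solution of $\Pi(\eta,p)=p$ is $p(\eta)=1+w(f(\eta))$, and that $p'(\eta)<0$. Moreover $M(\eta,p(\eta))=f(\eta)$.

Put $\bar p=p(\theta_1)$, $\bar\xi=(\theta_1,\bar p)$ and $W_0=|p'(\theta_1)|$. At $\bar\xi$ we have $\Pi_\eta<0<\Pi_p$ and $M_p<0<M_\eta$. Differentiating the two identities above gives

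$$|\Pi_\eta|/W_0+|\Pi_p|=1,\qquad r\big(|M_\eta|+W_0|M_p|\big)=rf'(\theta_1)<1 .$$

For $W$ slightly larger than $W_0$, the continuous function

$$\mathcal L(\xi)=\max\big\{|\Pi_\eta|/W+|\Pi_p|,\ r(|M_\eta|+W|M_p|)\big\}$$

therefore satisfies $\mathcal L(\bar\xi)<1$. Choose $\varrho\in(0,p_-/2)$ and $d\in(0,1)$ such that $\mathcal L\le1-d$ within distance $2\varrho$ of $\bar\xi$. Let $\bar L\ge1$ bound $\mathcal L$ within distance $\varrho$ of $\mathcal B$.

*The transient.* We show that there is $\Sigma$, independent of the steps, such that $\bar\xi^k$ is within $\varrho$ of $\bar\xi$ whenever $\sum_{l<k}\alpha_l\ge\Sigma$.

The first coordinate satisfies $0\le\theta_1-\bar\eta^k\le\theta_1\exp(-\sum_{l<k}\alpha_l)$. The function $\Pi(\theta_1,p)-p$ is positive for $p<\bar p$ and negative for $p>\bar p$. By compactness there is $d'>0$ such that, for all $\eta$ near $\theta_1$,

$$\Pi(\eta,p)-p\ge d'\ \text{ on }[p_-/2,\bar p-\varrho],\qquad \Pi(\eta,p)-p\le-d'\ \text{ on }[\bar p+\varrho,p_++\varrho].$$

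For such $\eta$, the increasing map $p\mapsto(1-\alpha)p+\alpha\Pi(\eta,p)$ preserves both $\{p\ge\bar p-\varrho\}$ and $\{p\le\bar p+\varrho\}$. It moves any point of $[p_-,p_+]$ outside their intersection towards that intersection by at least $\alpha d'$. This proves the existence of $\Sigma$.

*The deviation.* Define

$$\epsilon_k=\max_{j\in Z_k,\ i}\ \frac1{|v_i|}\max\Big\{|\eta_{j,i}^k-\bar\eta^k|,\ \frac{|p_{j,i}^k-\bar p^k|}W\Big\},$$

so that $\epsilon_0=0$. Let $L_k=1-d$ if $\sum_{l<k}\alpha_l\ge\Sigma$, and let $L_k=\bar L$ otherwise.

Suppose that $(1+W)\epsilon_k\le\varrho$. The mean value theorem, with $\sum v_i=0$ and $\sum v_i^2=1$, gives for $j\in Z_k$

$$r|t_j^k|\le L_k\epsilon_k,\qquad |\Pi(\xi_{j,i}^k)-\Pi(\bar\xi^k)|\le W|v_i|L_k\epsilon_k .$$

A cell of $Z_{k+1}$ has both neighbours in $Z_k$, and its data are within $\delta$ of $\theta_1$. Since $1/|v_i|<3$, it follows that

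$$\epsilon_{k+1}\le(1-\alpha_k)\epsilon_k+\alpha_k(L_k\epsilon_k+3\delta).$$

The steps taken during the transient sum to at most $\Sigma+1$. So $\epsilon_k\le3\delta(\Sigma+1)e^{\bar L(\Sigma+1)}$ up to the end of the transient. Afterwards, $\epsilon_{k+1}\le\max(\epsilon_k,3\delta/d)$.

Both bounds are proportional to $\delta$. For $\delta$ small enough, induction therefore gives $(1+W)\epsilon_k\le\varrho$ and $\bar L\epsilon_k/r\le\bar t/2$ for all $k$. □

### 6.2. Proof of Lemma 4.1.

We use four standard facts from [3, Chapters 4, 5 and 9]. They concern a probability law with density $e^{-V}$, where $V$ is smooth with bounded Hessian. We say that the law has *gap* $k$ if $k\operatorname{Var}\phi\le\mathbb E|\nabla\phi|^2$ for all smooth $\phi$. We say that it satisfies $\mathrm{LS}(k)$ if $2k\operatorname{Ent}\phi\le\mathbb E(|\nabla\phi|^2/\phi)$ for all smooth positive $\phi$.

1. (Bakry–Émery) If $\nabla^2V\succeq kI$, the law has gap $k$ and satisfies $\mathrm{LS}(k)$.
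2. (Holley–Stroock) If a function of oscillation $o$ is added to $V$, a gap $k$ becomes a gap $ke^{-o}$.
3. The law has gap $k$ if and only if $\mathbb E\big[\|\nabla^2\phi\|_F^2+\nabla\phi^T\nabla^2V\nabla\phi\big]\ge k\,\mathbb E|\nabla\phi|^2$ for all smooth compactly supported $\phi$.
4. (Otto–Villani) $\mathrm{LS}(k)$ implies $W_2^2\le(2/k)\,\mathrm{KL}$.

*Covariance bound.* We use a block form of Helffer's argument, see [14]. Group the cells into the pairs $\{j,j+1\}$ with $j$ even. This gives blocks of six pixels. The block diagonal part $C_0$ of $C$ satisfies $C_0\succeq\lambda I$ and $\|C-C_0\|=r\kappa\le\gamma/2$.

Let $\beta'=\max(\beta,a/(4\lambda))$. The function $\frac a2\ln(\beta'+x^2)$ has second derivative at least $-a/(8\beta')\ge-\lambda/2$. It differs from $\frac a2\ln(\beta+x^2)$ by a function of oscillation $\frac a2\ln(\beta'/\beta)$. By facts 1 and 2, under any law in $\mathcal P$, the conditional law of one block given the others has gap $\frac\lambda2(\beta/\beta')^{3a}=\gamma$.

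Apply fact 3 to these conditional laws, integrate, and sum over the blocks. The part of $\nabla^2V$ outside the diagonal blocks is $C-C_0\succeq-(\gamma/2)I$. The inequality of fact 3 thus holds on $\mathbb R^N$ with $k=\gamma/2$. Hence every law in $\mathcal P$ has gap $\gamma/2$, and its covariance matrix is at most $\chi I$, where $\chi=2/\gamma$.

*Logarithmic Sobolev inequality.* We iterate a Gaussian decomposition of the type used in [4, 8]. Let $X$ have a law in $\mathcal P$ with parameters $(D,h,\vartheta)$. Let $Y=\sigma X+\sqrt\sigma\,Z$, where $\sigma=1/(2\chi)$ and $Z$ is an independent standard Gaussian vector.

Given $Y=y$, the law $\pi_y$ of $X$ belongs to $\mathcal P$, with parameters $(D+\sigma I,h+y,\vartheta)$. The potential of $Y$ has Hessian $\sigma^{-1}I-\operatorname{Cov}\pi_y\succeq\chi I$. So $Y$ satisfies $\mathrm{LS}(\chi)$.

All linear tilts of $\pi_y$ belong to $\mathcal P$ and have covariance at most $\chi I$. The centered log-Laplace transform of $\pi_y$ is therefore at most $\chi|\cdot|^2/2$. By the variational formula for relative entropy, the means of any law $\mu$ and of $\pi_y$ differ by at most $(2\chi\,\mathrm{KL}(\mu\|\pi_y))^{1/2}$.

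For $\phi>0$ put $\psi(y)=\mathbb E_{\pi_y}\phi$, so that $\nabla\psi=\operatorname{Cov}_{\pi_y}(\phi,X)$. Taking $\mu=\phi\,\pi_y/\psi(y)$ gives $|\nabla\psi|^2/\psi\le2\chi\operatorname{Ent}_{\pi_y}\phi$. Consequently

$$\operatorname{Ent}\phi(X)=\mathbb E\operatorname{Ent}_{\pi_Y}\phi+\operatorname{Ent}\psi(Y)\le2\,\mathbb E\operatorname{Ent}_{\pi_Y}\phi .$$

Repeat this $J=\lceil(1+a/(8\beta))/\sigma\rceil$ times. The resulting conditional laws have $\nabla^2V\succeq I$ and satisfy $\mathrm{LS}(1)$. Every law in $\mathcal P$ therefore satisfies $\mathrm{LS}(2^{-J})$, and fact 4 proves the lemma with $T=2^{J+1}$. □

## REFERENCES

[1] M. Arnese and D. Lacker, *Convergence of coordinate ascent variational inference for log-concave measures via optimal transport*, arXiv:2404.08792, 2024.

[2] F. Ascolani and G. Zanella, *Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression*, arXiv:2505.14343, 2025.

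[3] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and geometry of Markov diffusion operators*, Springer, 2014.

[4] R. Bauerschmidt and T. Bodineau, *A very simple proof of the LSI for high temperature spin systems*, J. Funct. Anal. **276** (2019).

[5] R. Caprio, A. Corenflos, and S. Power, *Wasserstein contraction of coordinate ascent variational inference*, arXiv:2605.30253, 2026.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points II: first-order methods*, Math. Program. **185** (2021).

[7] M. Celentano, A. Montanari, and Y. Wu, *The estimation error of general first order methods*, Proc. COLT, 2020.

[8] Y. Chen and R. Eldan, *Localization schemes: a framework for proving mixing bounds for Markov chains*, Proc. FOCS, 2022.

[9] A. Fraysse and T. Rodet, *A measure-theoretic variational Bayesian algorithm for large dimensional problems*, SIAM J. Imaging Sci. **7** (2014).

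[10] V. Jain, F. Koehler, and E. Mossel, *The mean-field approximation: information inequalities, algorithms, and complexity*, arXiv:1802.06126, 2018.

[11] F. Krzakala, A. Manoel, E. W. Tramel, and L. Zdeborová, *Variational free energies for compressed sensing*, arXiv:1402.1384, 2014.

[12] S. Kudekar, T. Richardson, and R. Urbanke, *Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC*, IEEE Trans. Inform. Theory **57** (2011).

[13] H. Lavenant and G. Zanella, *Convergence rate of random scan coordinate ascent variational inference under log-concavity*, arXiv:2406.07292, 2024.

[14] M. Ledoux, *Logarithmic Sobolev inequalities for unbounded spin systems revisited*, Séminaire de Probabilités XXXV, Springer, 2001.

[15] Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, and M. I. Jordan, *Sampling can be faster than optimization*, Proc. Natl. Acad. Sci. USA **116** (2019).

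[16] D. Pati, *Stability of sequential and parallel coordinate ascent variational inference*, arXiv:2603.20929, 2026.

[17] M. Seeger and H. Nickisch, *Large scale Bayesian inference and experimental design for sparse linear models*, SIAM J. Imaging Sci. **4** (2011).

[18] Y. Zheng, A. Fraysse, and T. Rodet, *Efficient variational Bayesian approximation method based on subspace optimization*, IEEE Trans. Image Processing **24** (2015).
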